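\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title[The Speed of the Tree Based Kaczmarz Algorithm]{The Convergence Rate and Parallel Speed Limit of the Tree Based Kaczmarz Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 65F10, 60B20; Secondary: 68W15}
\keywords{Kaczmarz method, distributed algorithm, over-relaxation, spectral radius, random matrices}

\begin{abstract}
In the distributed Kaczmarz algorithm of Hegde, Keinert and Weber, equations are stored at the nodes of a tree, estimates travel from the root to the leaves, and the results are averaged. We determine its exact rate of convergence on large random systems, for every tree, all averaging weights and all positive relaxation parameters, including those beyond $2$. The spectral radius of the iteration matrix converges to a limit that is described by a complex flow on the tree. We then find how much speed a network can deliver. With parameters in the classical range $(0,2)$, the speed stays bounded however many branches work in parallel. With arbitrary parameters, $\beta N$ equations in $N$ unknowns and $t$ leaves, the best speed over all trees has order $\sqrt t$, with a constant that is asymptotic to $\sqrt{(\log\beta)/\beta}$ for large $\beta$. A star attains this with a relaxation parameter of order $\sqrt t$.
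\end{abstract}
\maketitle

\section{Introduction}

The Kaczmarz method \cite{K} solves a linear system $A\vec x=\vec b$ one equation at a time. With the rows scaled to unit length, the step for the equation $a^T\vec x=b$ is
\begin{equation}\label{Eq:update}
\vec x\ \longmapsto\ \vec x+\omega\,(b-a^T\vec x)\,a ,
\end{equation}
where $\omega$ is the relaxation parameter. Hegde, Keinert and Weber \cite{HKW} adapted the method to equations spread over a tree and proved convergence for $0<\omega<2$. Their experiments on random matrices showed two things that their theory does not explain. The best parameter can lie far above $2$. Even at that parameter, an iteration on the tree reduces the error less than a sequential sweep does. An iteration on the tree also takes less time, so the basic question remained open: how much faster can a network solve the system?

We answer this question for systems with $\beta N$ random equations in $N$ unknowns, as $N\to\infty$. Theorem~\ref{Th:main} gives the limit of the spectral radius of the iteration matrix for every network and every choice of parameters. The description is explicit enough to optimize over all networks at once. Define the speed $\sigma$ so that the error shrinks by the factor $e^{-\sigma}$ in the time needed for $N$ consecutive steps (\ref{Eq:update}). Theorem~\ref{Th:limit} shows that on any tree with $t$ leaves, with parameter $\omega_v$ at the node $v$,
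\[
\sigma\le\min\Big\{\max_v\omega_v,\ 1+\sqrt{1+\tfrac{t\log\beta}{\beta}}\Big\}.
\]
Hence the range $0<\omega<2$ gives no parallel speedup beyond a constant, and no tuning gives more than order $\sqrt t$. Theorem~\ref{Th:star} shows that a strongly over-relaxed star reaches this order, and reaches the constant as well when $\beta$ is large.

\subsection{Notation}
For an $N\times N$ matrix $M$ we write $\|M\|$ for the operator norm, $\rho(M)$ for the spectral radius and $\overline M$ for the entrywise conjugate. We put $|M|=(M^*M)^{1/2}$ and $\tau(M)=N^{-1}\operatorname{tr}M$.

Trees are finite, with root $r$. Following \cite{HKW}, $u\preceq v$ means that $v$ lies on the path from $r$ to $u$, and we then say that $u$ is below $v$. We write $u\prec v$ if also $u\ne v$. The immediate successors of $v$ form the set $\mathcal C(v)$. The leaves form the set $\mathcal L$, and $t=|\mathcal L|$. The edges from a node to its immediate successors carry positive weights with sum $1$. The product of the weights between $r$ and a leaf $\ell$ is denoted $w_\ell$, so that $\sum_\ell w_\ell=1$.

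\subsection{The Algorithm on a Random System}
Node $v$ holds $m_v$ equations and a parameter $\omega_v>0$. In the dispersion stage, which starts at the root, a node applies (\ref{Eq:update}) for each of its equations in a fixed order and sends the result to its immediate successors. In the pooling stage, the estimates at the leaves are averaged with the weights $w_\ell$. This is the algorithm of \cite{HKW} with each node standing for a path, and with parameters that may vary as in \cite{Borgard}. We also allow nodes that hold no equations and only forward and average.

One iteration is an affine map with linear part
\[
B=\sum_{\ell\in\mathcal L}w_\ell\,\Pi_\ell ,
\]
where $\Pi_\ell$ is the product, from right to left, of the factors $I-\omega_v aa^T$ met on the way from $r$ to $\ell$. The asymptotic convergence factor is $\rho(B)$, whether or not the system is consistent.

We fix the tree, the weights, the parameters and the \emph{loads} $\alpha_v\ge0$, with $\alpha_\ell>0$ at the leaves. There are $N$ unknowns, and $m_v=\lfloor\alpha_vN\rfloor$. Before the rows are scaled, the entries of $A$ are real, independent and identically distributed, with a symmetric, log-concave, subgaussian density of variance $1$. This covers the normal and the uniform entries used in \cite{HKW}. We set
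\[
\beta=\sum_v\alpha_v,\qquad h=\max_{\ell\in\mathcal L}\sum_{v\succeq\ell}\alpha_v .
\]
There are about $\beta N$ equations, and an iteration takes the time of about $hN$ consecutive steps. We do not charge for communication. If $\rho(B)\to\rho_\infty$, the \emph{speed} is
\[
\sigma=h^{-1}\log(1/\rho_\infty).
\]

\subsection{Related Work}
The closest work is \cite{HKW}, where the dependence of $\rho(B)$ on $\omega$ is computed for two equations and studied numerically for up to eight. Borgard et al.\ \cite{Borgard} prove convergence with parameters above $2$ on subnetworks, under norm conditions that depend on the equations. On a star the algorithm is the string-averaging method of \cite{CEH}; see \cite{KRS,JNW} for related distributed schemes. Large parameters are also known to help when single steps are averaged \cite{Necoara,MTMN}. In our setting each branch takes many over-relaxed steps before averaging, and this is what limits the speed.

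For the sequential method, Strohmer and Vershynin \cite{SV} bound the rate under random sampling, and Yu and Diakonikolas \cite{YD} give tight worst-case bounds for the cyclic order. De Sa et al.\ \cite{DeSa} use free probability to find exact loss constants for sequential shuffling schemes on square Gaussian systems. We know of no earlier determination of the limiting rate on a network that branches, or of the best speed of such a network.

Our argument draws on two ideas from random matrix theory. The interpolation in subsection~\ref{ssec:regular} is a discrete form of the method of characteristics for resolvents, as in \cite{vSW}. Locating a non-normal spectrum by the blow-up of a second moment follows Lehner \cite{Lehner} and Driver, Hall and Kemp \cite{DHK}, who work with free operators. Such a computation does not by itself show that the finite matrices have eigenvalues near the predicted edge. We prove this by resampling one equation and applying the three circles theorem.

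\section{Analysis of the Algorithm on Large Random Systems}

Subsection~\ref{ssec:statement} states the limit theorem. We prove the upper bound on $\rho(B)$ in subsection~\ref{ssec:regular} and the lower bound in subsection~\ref{ssec:boundary}. In subsection~\ref{ssec:limit} we derive the speed limit, and in subsection~\ref{ssec:star} we show that stars attain it.

\subsection{The Limit of the Spectral Radius}\label{ssec:statement}

A \emph{flow} is a vector $\vec y=(y_\ell)\in\mathbb C^{\mathcal L}$, extended to all nodes by $y_v=\sum_{\ell\preceq v}y_\ell$, such that $1+\omega_vy_v\neq0$ whenever $\alpha_v>0$. For these nodes we put
\[
\kappa_v=\frac{\omega_v}{1+\omega_vy_v},\qquad q_v=|\kappa_v|^2(1+2\re y_v),
\]
and for the others $\kappa_v=q_v=0$. A flow is \emph{admissible} at $\zeta\in\mathbb C$ if
\begin{equation}\label{Eq:flow}
y_\ell=\zeta\,(1+y_r)\,w_\ell\,e^{-K_\ell}\quad(\ell\in\mathcal L),\qquad K_\ell:=\sum_{v\succeq\ell}\alpha_v\kappa_v ,
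\end{equation}
and
\begin{equation}\label{Eq:p}
p:=\sum_v|\kappa_vy_v|^2\exp\Big(\sum_{u\succ v}\alpha_uq_u\Big)\int_0^{\alpha_v}e^{xq_v}\,dx\ <\ 1 .
\end{equation}
We call $\zeta$ \emph{regular} if it has an admissible flow. The zero flow shows that $0$ is regular. Let
\[
\zeta_*=\inf\{|\zeta|:\ \zeta\text{ is not regular}\}.
\]

\begin{theorem}\label{Th:main}
For every tree, and all weights, loads and positive relaxation parameters, we have $0<\zeta_*<\infty$ and
\[
\rho(B)\longrightarrow\rho_\infty:=1/\zeta_*\qquad\text{in probability as }N\to\infty .
\]
\end{theorem}

The proof proceeds through four lemmas. The first collects what we need about a single row.

\begin{lemma}\label{L:row}
Let $a$ be a scaled row and $M$ a fixed complex matrix.
\begin{enumerate}
\item[(a)] $\E\,a^TMa=\tau(M)$, and $(\E|a^TMa|^i)^{1/i}\le C_i\,\tau|M|$ for $i\ge1$.
\item[(b)] For $0<c<1/2$, we have $|a^TMa-\tau(M)|\le N^{-1/2+c}\|M\|$ except with probability $Ce^{-N^{2c}/C}$.
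\item[(c)] If $M\neq0$ is real and symmetric and $\epsilon>0$, then
\[
\Prob\Big(|a^TMa|\le\epsilon N^{-1/2}\sqrt{\tau(M^2)}\Big)\le C\sqrt\epsilon+Ce^{-N/C}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $a=G/\|G\|$, where $G$ is the unscaled row. The Hanson--Wright inequality \cite{RV} bounds $\Prob(|G^TMG-\operatorname{tr}M|>x)$ by
\[
C\exp\Big(-C^{-1}\min\big\{x^2/\operatorname{tr}(M^*M),\ x/\|M\|\big\}\Big).
\]
Applied to $M$ and to $I$, it gives (b). It also shows that $N/2\le\|G\|^2\le2N$ except with probability $Ce^{-N/C}$.

Symmetry gives $\E\,aa^T=I/N$. For a unit vector $u$, subgaussianity and the bound on $\|G\|$ give $\E|a^Tu|^{2i}\le C_iN^{-i}$. The singular value decomposition of $M$ then yields (a).

In (c), the variance of $G^TMG$ is at least $\min\{2,\E G_1^4-1\}\operatorname{tr}M^2$, and $\E G_1^4>1$. The claim follows from the Carbery--Wright inequality \cite{CW}, which states that a nonzero quadratic polynomial $f$ of a vector with log-concave density satisfies $\Prob(|f|\le\epsilon\sqrt{\E f^2})\le C\sqrt\epsilon$.
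\end{proof}

\subsection{Regular Points}\label{ssec:regular}

Fix $\zeta$ and an admissible flow. We start from a scalar model of $B$ and reveal the equations one at a time. Order the nodes so that every node comes before those below it, and list the $m=\sum_vm_v$ equations node by node in the order in which they are processed. Lay intervals of lengths $\alpha_v$ along $[0,\beta]$ in the same order. Cut the interval of $v$ into $m_v$ equal parts, and call the cut points $0=s_0<\dots<s_m=\beta$.

On the interval of $v$, and while its equations are being revealed, $v$ is the \emph{current} node. We then write $\omega,\kappa,y,q$ for $\omega_v,\kappa_v,y_v,q_v$. The index $k$ ranges over $\mathcal L\cup\{0\}$. We put $\chi_k=1$ if $k$ is a leaf below the current node, and $\chi_k=0$ otherwise. Each of the quantities $Q_k,H_k,Y_k$ defined next takes the same value at all leaves below the current node. We denote that value by $Q,H,Y$ respectively.

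For $0\le s\le\beta$ define
\[
Q_k(s)=\int_0^s\chi_k\,q,\qquad \pi(s)=\int_0^s|\kappa y|^2e^{Q},\qquad H_k=\frac{e^{Q_k}}{1-\pi}.
\]
Then $\pi(\beta)=p<1$, and differentiation gives
\begin{equation}\label{Eq:ode}
\dot H_k=|\kappa|^2\big(|y|^2H_k+\chi_k(1+2\re y)\big)H,\qquad H_k(0)=1 .
\end{equation}

Form $\Pi_\ell^{(j)}$ and $B^{(j)}$ by keeping the factors of the first $j$ equations and replacing each later factor, at a node $v$, by the scalar $e^{-\alpha_v\kappa_v/m_v}$. Equation (\ref{Eq:flow}) forces $1+y_r\ne0$. When the inverse exists, put
\[
Y_0^{(j)}=\frac{(I-\zeta B^{(j)})^{-1}}{1+y_r},\qquad Y_\ell^{(j)}=e^{K_\ell}\,\Pi^{(j)}_\ell\,Y_0^{(j)} .
\]
By (\ref{Eq:flow}) we have $Y_k^{(0)}=I$ and
\begin{equation}\label{Eq:meaning}
\zeta w_\ell\,\Pi_\ell^{(j)}(I-\zeta B^{(j)})^{-1}=y_\ell\,Y_\ell^{(j)} .
\end{equation}

Suppose that $\Pi_\ell^{(j)}$ is multiplied on the left by $I+F$ for every leaf below the current node. By (\ref{Eq:meaning}), $I-\zeta B^{(j)}$ is then multiplied on the left by $I-yFY$, so
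\[
Y_k\ \longmapsto\ (I+\chi_kF)\,Y_k\,(I-yFY)^{-1}.
\]
Revealing the next row $a$ consists of two such moves, $Y_k\mapsto Y_k'\mapsto Y_k''$. The first has $F=(e^{\alpha_v\kappa/m_v}-1)I$, and the second has $F=-\omega aa^T$. Put $U_k=yY_k+\chi_kI$ and $U_k'=yY_k'+\chi_kI$. Suppose that $y$ and $\kappa$ are bounded and that all $\|Y_k\|\le N^c$, with $c\le1/100$. A Neumann series and the Sherman--Morrison formula give
\begin{align}
Y_k'&=Y_k+\frac{\kappa}{N}\,U_kY+O(N^{-2+3c}),\label{Eq:first}\\
Y_k''&=Y_k'-\hat\kappa\,U_k'\,aa^T\,Y',\qquad \hat\kappa=\frac{\omega}{1+\omega y\,a^TY'a}=\frac{\kappa}{1+\kappa y\,(a^TY'a-1)} .\label{Eq:second}
\end{align}
The error in (\ref{Eq:first}) is in operator norm. The two moves nearly cancel on average, which is the reason for the definition of $\kappa$.

\begin{lemma}\label{L:reveal}
Let $\Lambda\ge1$ and $0<c\le1/100$. There are $\eta>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let an admissible flow satisfy
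\[
\max_v\max\{|y_v|,|\kappa_v|\}\le\Lambda,\qquad \int_0^\beta H_0(s)\,ds\le\eta\log N .
\]
Then, with probability at least $1-N^{-6}$, the matrices $Y_k=Y_k^{(j)}$ exist for all $j$ and $k$ and satisfy
\begin{gather}
\|Y_k\|\le N^c,\label{Eq:norm}\\
|\tau(Y_k)-1|\le N^{-1/4},\quad |\tau(Y_k^*Y_k)-H_k(s_j)|\le1,\quad \tau(Y_k\overline{Y_k})\ge\tfrac12 .\label{Eq:traces}
\end{gather}
\end{lemma}

\begin{proof}
Constants $C$ may depend on $\Lambda$, $c$ and the model, but not on $\eta$ or $N$. We have $H_k\le CH_0$ and $\dot H_0/H_0\le CH_0$. Write $E_j=H_0(s_j)$. Since $H_0$ is nondecreasing and $s_{j+1}-s_j\ge1/N$,
\begin{equation}\label{Eq:gronwall}
1\le E_j\le N^{C\eta},\qquad \prod_{j<m}(1+CE_j/N)\le N^{C\eta}.
\end{equation}
We choose $\eta$ so small that every exponent $C\eta$ in the proof is at most $c$.

Let $\mathcal G_{j+1}$ be the event that row $j+1$ satisfies the bound in Lemma~\ref{L:row}(b) for all products of at most three of the matrices $Y_k,Y_k'$ and their conjugates and adjoints. These matrices depend only on earlier rows. Let $\mathcal A_j$ be the event that $\mathcal G_1,\dots,\mathcal G_j$ occur and that the conclusions hold up to step $j$.

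\emph{Step 1: the traces.} We show that (\ref{Eq:traces}) holds at step $j+1$ on $\mathcal A_j\cap\mathcal G_{j+1}$. Put $e_j=\max_k|\tau(Y_k^{(j)})-1|$. On this event $\hat\kappa$ is defined, and
\[
|\hat\kappa-\kappa|\le C(e_j+N^{-1/2+2c})\le CN^{-1/4}.
\]
Let $\Delta=Y_k''-Y_k$. By (\ref{Eq:first}) and (\ref{Eq:second}), for $M\in\{I,Y_k^*,\overline{Y_k}\}$,
\begin{equation}\label{Eq:linear}
\tau(M\Delta)=\frac{\kappa-\hat\kappa}{N}\,\tau(MU_kY)+O(N^{-3/2+4c}).
\end{equation}
Take $M=I$. The Cauchy--Schwarz inequality gives $|\tau(U_kY)|\le CE_j$, so
\[
e_{j+1}\le(1+CE_j/N)\,e_j+CN^{-3/2+4c}.
\]
The same holds at all earlier steps. Hence $e_{j+1}\le CN^{-1/2+5c}\le N^{-1/4}$ by (\ref{Eq:gronwall}).

For the other two choices of $M$, the right side of (\ref{Eq:linear}) is $O(N^{-5/4+3c})$. Also
\begin{align*}
\tau(\Delta^*\Delta)&=\frac{|\hat\kappa|^2}{N}\,(a^TU_k'^*U_k'a)\,(a^TY'Y'^*a)+O(N^{-2+4c}),\\
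\tau(\Delta\overline\Delta)&=\frac{|\hat\kappa|^2}{N}\,\big|a^TY'\overline{U_k'}\,a\big|^2+O(N^{-2+4c}).
\end{align*}
By the second line, the real number $\tau(Y_k\overline{Y_k})$ decreases by at most $CN^{-5/4+3c}$ per step, so it stays above $1/2$. By the first line, the increment of $\tau(Y_k^*Y_k)$ is
\[
\frac{|\kappa|^2}{N}\Big(|y|^2\tau(Y_k^*Y_k)+\chi_k(1+2\re y)\Big)\tau(Y^*Y)+O(N^{-5/4+4c}).
\]
This is an Euler step for (\ref{Eq:ode}). The values $H_k(s_j)$ obey the same recursion with error $O(N^{-2+3c})$. Within distance $1$ of these values, the right side of (\ref{Eq:ode}) has Lipschitz constant at most $CE_j$. By (\ref{Eq:gronwall}), the accumulated error is at most $CN^{-1/4+5c}\le1$.

\emph{Step 2: the norm.} Fix an integer $\nu\ge5/c$. Put
\[
\mu_x=1+\sum_k\tau|Y_k|^x ,
\]
and define $\mu_x'$ and $\mu_x''$ in the same way from $Y_k'$ and $Y_k''$. These are log-convex functions of $x$. By H\"older's inequality, a product $W$ of $x$ factors chosen from $I$, the $Y_k$ and the $Y_k^*$ has $\tau|W|\le\mu_x$.

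Condition on the first $j$ rows and assume $\mathcal A_j$. Outside $\mathcal G_{j+1}$, replace $\hat\kappa$ by $\kappa$ in (\ref{Eq:second}), so that $|\hat\kappa-\kappa|\le CN^{-1/4}$ always. Expanding with (\ref{Eq:first}) gives
\begin{gather*}
\tau|Y_k'|^{2\nu}=\tau|Y_k|^{2\nu}+L_k/N+O(N^{-2+4c}\mu_{2\nu}),\\
L_k=2\nu\re\big[\kappa\,\tau\big(|Y_k|^{2\nu-2}Y_k^*U_kY\big)\big].
\end{gather*}
In particular $\mu_{2\nu}'\le2\mu_{2\nu}$. We also have $\mu_2'\le CE_j$.

Now expand $\tau|Y_k''|^{2\nu}$ with (\ref{Eq:second}). By Lemma~\ref{L:row}(a), the terms containing one rank-one factor have total expectation
\[
-L_k/N+O(N^{-5/4+c}\mu_{2\nu}).
\]
Here we used that priming the matrices changes $L_k$ by $O(N^{-1+2c}\mu_{2\nu})$.

A term containing $i\ge2$ rank-one factors is $O(1/N)$ times a product of $i$ quadratic forms in $a$. The matrices of these forms are bounded combinations of products of $x_1,\dots,x_i$ factors, where each $x_n\ge2$ and $\sum_nx_n=2\nu+i$. By Lemma~\ref{L:row}(a) and log-convexity, the expected modulus of the term is at most
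\[
\frac CN\prod_n\mu'_{x_n}\le\frac CN\,(\mu_2')^{i-1}\mu'_{2\nu+2-i}\le\frac{CE_j}{N}\big(\mu_{2\nu}+E_j^{2\nu}\big).
\]
The last step applies $x^{i-2}z^{2\nu+2-i}\le x^{2\nu}+z^{2\nu}$ with $x=\mu_2'$ and with $z$ equal to $1$ or to a singular value.

The terms $L_k/N$ cancel. Therefore the numbers $M_{j+1}=\E[\mu''_{2\nu};\,\mathcal A_j\cap\mathcal G_{j+1}]$, with $M_0=t+2$, satisfy
\[
M_{j+1}\le(1+CE_j/N)\,M_j+CE_j^{2\nu+1}/N .
\]
By (\ref{Eq:gronwall}), $M_j\le N$ for all $j$. A violation of (\ref{Eq:norm}) forces $\mu''_{2\nu}\ge N^{2\nu c-1}\ge N^9$. So it occurs on $\mathcal A_j\cap\mathcal G_{j+1}$ with probability at most $N^{-8}$. Summing over the $O(N)$ steps, and using Lemma~\ref{L:row}(b) for the events $\mathcal G_j$, proves the lemma.
\end{proof}

\begin{lemma}\label{L:upper}
The admissible flow at a regular point is unique. The set of regular points is open, and the flow is holomorphic on it. Moreover:
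\begin{enumerate}
\item[(a)] if $0<R<\zeta_*$, then $\Prob(\rho(B)<1/R)\to1$;
\item[(b)] if $|\zeta|<\zeta_*$, then $\tau\big((I-\zeta B)^{-1}\big)\to1+y_r$ in probability, and $\re y_r\ge-1/2$;
\item[(c)] $0<\zeta_*<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{L:reveal} applies to any fixed admissible flow when $N$ is large. By (\ref{Eq:meaning}), $y_\ell$ is then the limit in probability of $\tau(\zeta w_\ell\Pi_\ell(I-\zeta B)^{-1})$. This proves uniqueness.

The admissible pairs $(\zeta,\vec y)$ are the solutions of $t$ holomorphic equations in an open subset of $\mathbb C^{t+1}$. They form an analytic set of dimension at least one at each of its points. Such a set contains an injective holomorphic disc through each point \cite{Chirka}. By uniqueness, the coordinate $\zeta$ is injective on this disc, so it has an open image and a holomorphic inverse. This proves openness and holomorphy, and shows that $\zeta_*>0$.

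On $|\zeta|\le R<\zeta_*$, the hypotheses of Lemma~\ref{L:reveal} hold uniformly by compactness. Apply it at the $O(N^2)$ points of a $1/N$-net. With probability tending to one,
\[
\|B(I-\zeta B)^{-1}\|=\Big\|(1+y_r)\sum_\ell w_\ell e^{-K_\ell}Y_\ell^{(m)}\Big\|\le CN^c
\]
on the net. A Neumann series then shows that $I-\zeta B$ is invertible on the whole disc, which is (a).

The limit in (b) follows from $\tau(Y_0^{(m)})\to1$. The inequality follows from (a), because $\re\,(1-z)^{-1}>1/2$ for $|z|<1$. Finally, if $\zeta_*=\infty$, then $y_r$ is entire with real part bounded below, hence constant. But by (\ref{Eq:flow}) its derivative at $0$ is $\sum_\ell w_\ell\exp(-\sum_{v\succeq\ell}\alpha_v\omega_v)>0$.
\end{proof}

\subsection{Eigenvalues at the Boundary}\label{ssec:boundary}

We first rule out one way in which the flow could degenerate.

\begin{lemma}\label{L:kappa}
Every $\kappa_v$ is bounded on the disc $|\zeta|<\zeta_*$.
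\end{lemma}

\begin{proof}
Let $p_v$ be the sum (\ref{Eq:p}) for the subtree rooted at $v$. Then $p_v=\phi(\alpha_v)$, where
\[
\dot\phi=|\kappa_v|^2\big((1-\phi)|y_v|^2+\phi\,|1+y_v|^2\big),\qquad\phi(0)=\sum_{u\in\mathcal C(v)}p_u .
\]
A solution cannot cross the level $0$ or the level $1$ downward. Since $p_r<1$, all these solutions stay in $[0,1)$ and are nondecreasing. Consequently $p_u+p_v<1$ when neither of $u,v$ is below the other, and
\begin{equation}\label{Eq:two}
\alpha_v|\kappa_v|^2\min\{|y_v|,|1+y_v|\}^2\le1,\qquad 1-p_v\le e^{-\alpha_v|\kappa_vy_v|^2}.
\end{equation}

Suppose that $\kappa_v\to\infty$ along a sequence in the disc. Then $\alpha_v>0$ and $y_v\to-1/\omega_v$. The first inequality in (\ref{Eq:two}) forces $y_v\to-1$, and the second gives $p_v\to1$. For a leaf $\ell$ not below $v$, it follows that $p_\ell\to0$. Hence $\kappa_\ell y_\ell\to0$ by (\ref{Eq:two}), and so $y_\ell\to0$. Thus $y_r\to-1$, contrary to Lemma~\ref{L:upper}(b).
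\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:main}]
Lemma~\ref{L:upper} gives the upper bound. Suppose that the lower bound fails. Then there are $R>\zeta_*$ and $\epsilon_0>0$ such that $\Prob(\rho(B)\le1/R)\ge\epsilon_0$ along a sequence of dimensions, to which we restrict $N$.

\emph{Step 1: a point with large second moment.} When $\rho(B)\le1/R$ and $|\zeta|<\zeta_*$, we have $|\tau((I-\zeta B)^{-1})|\le(1-\zeta_*/R)^{-1}$. By Lemma~\ref{L:upper}(b), $|1+y_r|$ is therefore bounded above and below on this disc. By Lemma~\ref{L:kappa} and (\ref{Eq:flow}), the flow is bounded there. For the same reason $|y_\ell|$, and hence $|\kappa_\ell y_\ell|$, is bounded below for each leaf when $\zeta_*/2\le|\zeta|<\zeta_*$.

Since the regular set is open, some $\zeta_0$ with $|\zeta_0|=\zeta_*$ is not regular. As $\zeta\to\zeta_0$ along the radius, $p\to1$. Otherwise a subsequential limit of the flows would be admissible at $\zeta_0$. Given $\gamma>0$, for large $N$ we can therefore choose $\zeta_N$ on the outer half of this radius with $p=1-N^{-\gamma}$.

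The last node in our order is a leaf, so $\dot\pi$ is bounded below on the last interval. At $\zeta_N$ this gives
\[
1-\pi(s)\ge N^{-\gamma}+(\beta-s)/C,\qquad\int_0^\beta H_0\le C(1+\gamma\log N),
\]
with $C$ independent of $\gamma$. Fix $\gamma$ so small that Lemma~\ref{L:reveal}, with $c=1/100$, applies at $\zeta_N$.

\emph{Step 2: resampling one equation.} Let $a$ be the last row. Form $\tilde B$ by replacing it with an independent copy $\tilde a$, and put
\[
f(\zeta)=\frac{\det(I-\zeta B)}{\det(I-\zeta\tilde B)} .
\]
Consider a point at which Lemma~\ref{L:reveal} applies. Let $Y'$ be the matrix (\ref{Eq:first}) of the last step, which depends only on the first $m-1$ rows. The second move multiplies the determinant by $1+\omega y\,a^TY'a$. Hence, with probability $1-O(N^{-6})$,
\begin{equation}\label{Eq:f}
f-1=\frac{\omega y\,(a^TY'a-\tilde a^TY'\tilde a)}{1+\omega y\,\tilde a^TY'\tilde a}=(1+o(1))\,\kappa y\,\big(a^TY'a-\tilde a^TY'\tilde a\big).
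\end{equation}

Take $\zeta=\zeta_N$ and $Z=(Y'+Y'^T)/2$. By (\ref{Eq:first}) and (\ref{Eq:traces}), with probability tending to one, $|\tau(Z)|\le2$ and
\[
\tau(Z^*Z)=\tfrac12\tau(Y'^*Y')+\tfrac12\tau(Y'\overline{Y'})\ge N^\gamma/C .
\]
So the entrywise real or imaginary part of $Z$, call it $S$, has $\tau((S-xI)^2)\ge N^\gamma/C$ for every real $x$. Condition on all rows except $a$, and apply Lemma~\ref{L:row}(c) to $S-xI$ with $x=\tilde a^TS\tilde a$. By (\ref{Eq:f}), with probability tending to one,
\begin{equation}\label{Eq:large}
|f(\zeta_N)-1|\ge N^{-1/2+\gamma/4}.
\end{equation}

\emph{Step 3: three circles.} Given the first $m-1$ rows, $B$ and $\tilde B$ are independent and identically distributed. By Jensen's inequality, both have spectral radius at most $1/R$ on an event of probability at least $\epsilon_0^2$. Fix $R_1\in(\zeta_*,R)$. On this event $f=e^g$, where
\[
g(\zeta)=\sum_i\log(1-\zeta\lambda_i)-\sum_i\log(1-\zeta\tilde\lambda_i)
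\]
is formed from the eigenvalues of $B$ and $\tilde B$. The function $g$ is holomorphic on $|\zeta|<R$, and $|g|,|g'|\le CN$ on $|\zeta|\le R_1$.

Choose $R_0<\zeta_*$ and a new $c\in(0,1/100]$ such that
\[
2c+\tfrac32\delta<\gamma/4,\qquad\text{where }\delta=\frac{\log(\zeta_*/R_0)}{\log(R_1/R_0)} .
\]
Apply Lemma~\ref{L:reveal}, Lemma~\ref{L:row}(b) and (\ref{Eq:f}) at $N^2$ equally spaced points of the circle $|\zeta|=R_0$. With probability tending to one, $|f-1|\le CN^{-1/2+2c}$ at all of them. The bound on $g'$ extends this to the circle, and the maximum principle extends it to the disc. Since $g(0)=0$, we also get $|g|\le CN^{-1/2+2c}$ for $|\zeta|\le R_0$.

Hadamard's three circles theorem now gives
\[
|g(\zeta)|\le CN^{-1/2+2c+3\delta/2}\qquad(|\zeta|\le\zeta_*)
\]
with probability at least $\epsilon_0^2-o(1)$. This contradicts (\ref{Eq:large}).
\end{proof}

\subsection{A Speed Limit for All Trees}\label{ssec:limit}

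For positive $\zeta$ the admissible flow is positive. The condition $p<1$ then restricts how far the parameters can usefully be raised.

\begin{theorem}\label{Th:limit}
Let $\beta\ge1$. For every tree, and all weights, loads and positive relaxation parameters,
\[
\sigma\le\max_v\omega_v\qquad\text{and}\qquad\sigma\le1+\sqrt{1+\frac{\log\beta}{h}}\le1+\sqrt{1+\frac{t\log\beta}{\beta}} .
\]
\end{theorem}

\begin{proof}
Let $0<\zeta<\zeta_*$. The conjugate of the admissible flow is also admissible, so the flow is real. Since $1+y_r\ge1/2$, Equation (\ref{Eq:flow}) shows that it is positive. Thus $0\le\kappa_v\le\omega_v$ and $q_v\ge\kappa_v^2$. Multiplying (\ref{Eq:flow}) by $e^{K_\ell}$ and summing gives
\begin{equation}\label{Eq:sum}
\zeta(1+y_r)=\sum_\ell y_\ell e^{K_\ell}.
\end{equation}
Hence $\log\zeta\le\max_\ell K_\ell\le h\max_v\omega_v$, which proves the first bound.

For the second, regard each node $v$ as a segment of length $\alpha_v$, with the segments of its immediate successors attached at its far end. For a point $x$ of the resulting metric tree, let $K(x)$ and $Q(x)$ be the integrals of $\kappa$ and $q$ from the start of the root segment to $x$. The Cauchy--Schwarz inequality gives $Q\ge K^2/h$. With integrals taken over the whole metric tree, (\ref{Eq:p}) and (\ref{Eq:sum}) read
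\[
\int(\kappa y)^2e^{Q}<1,\qquad \zeta(1+y_r)=y_r+\int\kappa y\,e^{K}.
\]

Let $K_*=h+\sqrt{h^2+h\log\beta}$, so that $2K-K^2/h\le-\log\beta$ whenever $K\ge K_*$. Integrating along the path to each leaf gives
\[
\int_{\{K\le K_*\}}\kappa y\,e^K\le y_r\,(e^{K_*}-1).
\]
The metric tree has total length $\beta$, so
\[
\int_{\{K>K_*\}}\kappa y\,e^K\le\Big(\int(\kappa y)^2e^Q\Big)^{1/2}\Big(\int_{\{K>K_*\}}e^{2K-K^2/h}\Big)^{1/2}\le1 .
\]
Therefore $\zeta(1+y_r)\le1+y_re^{K_*}$, and $\zeta\le e^{K_*}$. Letting $\zeta\uparrow\zeta_*$ gives $\sigma\le K_*/h$. Finally, the $t$ paths cover the tree, so $\beta\le th$.
\end{proof}

\subsection{Star Networks}\label{ssec:star}

By the \emph{star} we mean a root without equations, joined to $t$ leaves with $\alpha_\ell=h=\beta/t$, $w_\ell=1/t$ and $\omega_\ell=\omega$. By uniqueness, an admissible flow has the same value $y$ at every leaf. Put $\xi=\kappa y$ and $\theta=\omega/t$. Then $\kappa=\omega(1-\xi)$, and (\ref{Eq:flow}) and (\ref{Eq:p}) become
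\begin{gather}
\xi=\zeta\,\big(\theta+(1-\theta)\xi\big)\,e^{-h\omega(1-\xi)},\label{Eq:star}\\
p=t\,|\xi|^2\int_0^he^{xq}\,dx<1,\qquad q=\omega^2|1-\xi|^2+2\omega\,(\re\xi-|\xi|^2).\label{Eq:starp}
\end{gather}

\begin{theorem}\label{Th:star}
Consider the star with $\beta>1$, and put $T=t(\log\beta)/\beta$.
\begin{enumerate}
\item[(a)] Let $0<\epsilon<1/2$ and $s=\beta^{\epsilon-1}$. If $(1+s)\,\omega+\frac14\le\sqrt{(1-2\epsilon)T}$, then
\[
\sigma\ge\omega\,(1-s)(1-\beta^{-\epsilon})>0 .
\]
\item[(b)] If $\omega>(2+\sqrt{4+2T})/(1-\beta^{-1/2})$, then $\rho_\infty>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $|\xi|<s$ we have
\[
q\le\omega^2(1+s)^2+\omega/2\le(1-2\epsilon)T .
\]
Since $hT=\log\beta$, it follows that $p<\beta s^2\beta^{1-2\epsilon}=1$. Also $\theta\le\sqrt T/t\le1$. By Rouch\'e's theorem, (\ref{Eq:star}) has a root with $|\xi|<s$ whenever
\begin{equation}\label{Eq:rouche}
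|\zeta|<z(s):=\frac{e^{h\omega(1-s)}}{1+\theta(1-s)/s}.
\end{equation}
So $\zeta_*\ge z(s)$. As $\theta=h\omega/\beta$, we have $\log z(s)\ge h\omega(1-s)(1-1/(\beta s))$, which is the claim.

(b) Suppose that $\zeta_*\ge1$. For $0<\zeta<1$ the flow is positive, so $0<\xi<1$ and $q\ge\kappa^2$. Jensen's inequality in (\ref{Eq:starp}) gives $\beta\xi^2e^{h\kappa^2/2}\le1$. Let $\zeta\uparrow1$ along a sequence on which $\xi$ converges. In the limit this inequality persists, so $\xi\le\beta^{-1/2}$, and (\ref{Eq:star}) becomes
\[
\beta\xi=\frac{h\kappa}{e^{h\kappa}-1}\ge e^{-h\kappa}.
\]
Hence $\beta\ge\exp(h\kappa^2/2-2h\kappa)$, which gives $\kappa\le2+\sqrt{4+2T}$. Since $\omega=\kappa/(1-\xi)$, this contradicts the hypothesis.
\end{proof}

For fixed $\beta$, the convergence range of the star thus has order $\sqrt t$. Together, the two theorems determine the best possible speed.

\begin{corollary}\label{C:sqrt}
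Let $\sigma_{opt}(t,\beta)$ be the supremum of $\sigma$ over all trees with $t$ leaves, all loads with sum $\beta$, all weights and all positive parameters. For fixed $\beta>1$, $\sigma_{opt}(t,\beta)$ has exact order $\sqrt t$ as $t\to\infty$. If $\beta\to\infty$ and $t(\log\beta)/\beta\to\infty$, then
\[
\sigma_{opt}(t,\beta)=(1+o(1))\sqrt{\frac{t\log\beta}{\beta}} .
\]
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{Th:limit}. For the lower bounds, use the largest $\omega$ allowed in Theorem~\ref{Th:star}(a). Take $\epsilon=1/4$ in the first case and $\epsilon=(\log\beta)^{-1/2}$ in the second.
\end{proof}

\begin{remark}
In these results the network and its parameters are fixed before the matrix is drawn, and $N\to\infty$ first. The speed limit uses the fact that pooling is a convex combination. It does not apply to modified algorithms that extrapolate at the root.
\end{remark}

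\subsection{Extensions}

In \cite{HKW} the root always holds an equation. Suppose that we give it one additional independent row $a$, processed first with parameter $\omega_0$. This multiplies $\det(I-\zeta B)$ by $1+\omega_0\,a^T\zeta B(I-\zeta B)^{-1}a$. By Lemma~\ref{L:row}(b) and the net argument of Lemma~\ref{L:upper}, the factor converges in probability to $1+\omega_0y_r$, uniformly on compact subsets of $|\zeta|<\zeta_*$. For $0<\omega_0<2$ this limit has no zeros, by Lemma~\ref{L:upper}(b). So the spectral radius is still at most $\rho_\infty+o(1)$, and the guarantee of Theorem~\ref{Th:star}(a) persists.

We can also bound the convergence range without any randomness. Let all $m$ equations use one parameter $\omega$. Let $V_i$ be the total weight of the leaves whose paths contain equation $i$, and let $V$ be the mean of the $V_i$.

\begin{proposition}\label{P:kahan}
For any system with nonzero rows, if $\rho(B)\le1$ for all $\omega\in[0,\Omega]$, then
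\[
\Omega\le\frac{2}{1-\sqrt{1-V^2}} .
\]
\end{proposition}

\begin{proof}
We may assume that $\Omega\ge2$. The parameter of each equation enters $B$ through a matrix of rank at most one. So $D(\omega)=\det B$ is a polynomial of degree at most $m$, with $D(0)=1$ and $D'(0)=-mV$. We have $|D|\le1$ on $[2,\Omega]$. The same holds on the disc $|1-\omega|\le1$, where $\|B\|\le1$.

The map $x=1+\omega^2/(2-2\omega)$ sends the complement of these two sets conformally onto the complement of $[1-L,1]$, where $L=\Omega^2/(2\Omega-2)$. At $\omega=-\epsilon$, the Green function with pole at infinity is therefore
\[
G=\operatorname{arccosh}\big(1+2(x-1)/L\big)=\frac{2\sqrt{\Omega-1}}{\Omega}\,\epsilon+O(\epsilon^2).
\]
Bernstein's lemma \cite[Theorem 5.5.7]{Ransford} gives $|D|\le e^{mG}$. Letting $\epsilon\downarrow0$, we obtain $V\le2\sqrt{\Omega-1}/\Omega$, which is the claim.
\end{proof}

On a path $V=1$, and we recover Kahan's bound $\Omega\le2$ \cite{Kahan}, whose determinant argument we have extended. On the star $V=1/t$, so $\Omega<4t^2$ for every system, however long the branches are.

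\section{Examples}

The numbers in this section are evaluations of the formulas above, not simulations.

\begin{example}
Take the star with $\omega=1$ and $\beta>1$. In (\ref{Eq:starp}) we then have $q=1-|\xi|^2$, so $p$ depends only on $s=|\xi|$. It equals $0$ at $s=0$ and $\beta$ at $s=1$. Let $s_*$ be the first point at which $p=1$, that is, the smallest positive root of
\[
t\,s^2\big(e^{\beta(1-s^2)/t}-1\big)=1-s^2 .
\]
The argument for (\ref{Eq:rouche}) gives $\zeta_*\ge z(s_*)$. For $0<s<s_*$, the admissible flow at $z(s)$ is $\xi=s$, and $p\to1$ as $s\uparrow s_*$. By the continuity in Lemma~\ref{L:upper}, $z(s_*)$ is not regular. Therefore
\[
\rho_\infty=\Big(1+\frac{1-s_*}{t\,s_*}\Big)e^{-\beta(1-s_*)/t}.
\]
For $t=1$ this gives $\sigma=(1-s_*)^2/2$. As $t\to\infty$ it gives $\sigma\to(1-\beta^{-1/2})^2$. Table~\ref{table:star} lists values for $\beta=2$. In these cases the unrelaxed algorithm becomes slower when processors are added, even though communication is free.
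\end{example}

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
$t$ & $1$ & $2$ & $4$ & $\infty$\\
\hline
$\rho_\infty$ & $0.740$ & $0.894$ & $0.952$ & $1$\\
$\sigma$ & $0.151$ & $0.112$ & $0.098$ & $0.086$
\end{tabular}
\medskip
\caption{The star with $\omega=1$ and $\beta=2$.}
\label{table:star}
\end{table}

\begin{example}
Let $\beta=100$ and $t=10^4$. The unrelaxed sequential method has $\sigma\approx0.5$. With parameters at most $2$, no network exceeds $\sigma=2$. The star with $\omega=14$ has $\sigma>9.2$, by Theorem~\ref{Th:star}(a) with $\epsilon=1/4$. By Theorem~\ref{Th:limit}, no tree with $10^4$ leaves exceeds $\sigma=22.5$, whatever its loads, weights and parameters. The best speedup from ten thousand branches therefore lies between $18$ and $45$.
\end{example}

\end{document}
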